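# How Many Past Decisions Must a Nominal Distribution Mix? Sparsity and Stability in Decision-Dependent Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interpolation-based decision-dependent distributionally robust optimization (DD-DRO), the nominal distribution at a new decision is a mixture of empirical distributions recorded at $n$ past decisions. We ask how much Wasserstein–Lipschitz regularity is lost when each mixture may have only $s$ components. For fixed $s\ge2$, the worst-case loss has order exactly $n^{1/(s-1)}$. The upper bound holds in every metric space, and the lower bound holds in $\mathbb R^d$ whenever $s\le d$. At $s=d+1$ the dependence on $n$ disappears. For larger $s$ and dense, evenly spread decisions, the optimal loss is $\max\{\sqrt{d/\ln s},\,d^{1/4}\}$ up to a factor $O(\sqrt{\ln d})$. Polynomially many components therefore nearly square the loss of unrestricted mixtures. All lower bounds occur in a pricing problem with noise-free linear demand.

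## I. Introduction

Distributionally robust optimization guards a decision against all distributions near a nominal one. When the distribution responds to the decision, a nominal distribution is needed at every feasible decision, although data exist at only finitely many. The rule that fills these gaps determines both the size of the worst-case problem and its sensitivity to the decision.

### A. Interpolated Nominal Distributions

Qu, Jia and You [1] assume that the true distribution $Q(x)$ is Lipschitz in the decision $x$ for the 1-Wasserstein metric. They estimate it by a mixture $\hat P(x)=\sum_a\omega_a(x)\mu_a$ of the empirical distributions at past decisions $a$. Their reformulation needs one family of constraints per atom of $\hat P(x)$, which favors few nonzero weights.

Their example, the nearest-neighbor rule, uses one weight. It meets their regularity condition, which compares $\hat P(x)$ only with its values at observed decisions. However, it jumps across cell boundaries, so the nominal model lacks the property assumed of the truth. This suggests a question: *if $\hat P$ is to be Lipschitz everywhere, what is the best constant available with $s$ nonzero weights?*

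### B. Lipschitz Extension

With no limit on $s$, this is a form of the Lipschitz extension problem [2]. The loss is $O(\ln n)$ by [3]. Lee and Naor [4] improved this to $O(\ln n/\ln\ln n)$ and proved $O(\sqrt d)$ in Euclidean space. For Euclidean nets, Mendel and Naor [5] proved a lower bound of order $d^{1/4}$, and the convolution method of Bourgain and Begun [6], [7] gives a matching upper bound. None of these results has a budget on the weights.

The closest work is that of Lang and Schlichenmaier [8]. Their extension uses $s$ weights if the data have covers of multiplicity $s-1$ at every scale. Its constant is polynomial in the ratio between the diameter and the padding of these covers, with exponent ten in Basso's explicit version [9]. Graph decomposition arguments [10], [11] give a ratio of about $n^{1/(s-1)}$, so this route yields a higher power of $n$ than ours. Simply superposing covers from two adjacent scales halves the budget for each and gives an exponent of about $2/s$.

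### C. Contributions

We are not aware of earlier work that determines this trade-off.

- We prove that the optimal exponent of $n$ is $1/(s-1)$, with no logarithmic factor in $n$. The main new step makes adjacent scales share one budget.
- We show that $d+1$ weights give a constant polynomial in $d$ for every design, while $d$ weights fail on every sufficiently dense design.
- On dense designs we prove the lower bound $\frac16\sqrt{d/\ln s}$. For evenly spread decisions we construct sparse rules that nearly attain it, down to the floor $d^{1/4}$.

## II. Overview: Sparsity Versus Stability

Let $(\mathcal X,d_{\mathcal X})$ be a compact metric space. Subsets of $\mathbb R^d$ carry the Euclidean norm $|\cdot|$. The *design* $A\subset\mathcal X$ consists of the $n\ge2$ distinct past decisions, and $\mu_a$ is the empirical distribution recorded at $a\in A$. Put
$$\rho(x)=d_{\mathcal X}(x,A),\qquad r_{\mathcal D}=\max_{\mathcal X}\rho,\qquad q=\min_{a\ne a'}d_{\mathcal X}(a,a'),\qquad \gamma=r_{\mathcal D}/q .$$
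The mesh ratio $\gamma$ is at least $1/2$ when $\mathcal X$ is convex. It is at most $1$ for every maximal $\varepsilon$-separated set.

The letters $C,c$ denote positive absolute constants that may change between occurrences. We use Kantorovich–Rubinstein duality for the 1-Wasserstein metric $d_W$. We also use McShane's theorem that a real Lipschitz function on a subset extends with the same constant.

**Definition 1 (Sparse Interpolation Rule).** A *rule* assigns to each $x\in\mathcal X$ a probability measure $\omega(x)=\sum_a\omega_a(x)\delta_a$ on $A$, with $\omega(a)=\delta_a$ for $a\in A$. It is *$s$-sparse* if every $\omega(x)$ has at most $s$ atoms. Let $\operatorname{Lip}(\omega)$ be its Lipschitz constant for $d_W$, and define
$$\Lambda_s=\inf\{\operatorname{Lip}(\omega):\ \omega\text{ is an $s$-sparse rule}\}.$$

This is the loss we set out to study. Let $\hat c=\max_{a\neq a'}d_W(\mu_a,\mu_{a'})/d_{\mathcal X}(a,a')$. For 1-Lipschitz $f$, the function $a\mapsto\int f\,d\mu_a$ is $\hat c$-Lipschitz. Hence
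$$d_W(\hat P(x),\hat P(y))\le\hat c\,\operatorname{Lip}(\omega)\,d_{\mathcal X}(x,y).\tag{1}$$
If $\mu_a=\delta_a$, then $\hat c=1$ and $\hat P=\omega$. Thus upper bounds on $\Lambda_s$ apply to all outcomes, and lower bounds apply even to weights chosen after the outcomes are seen.

Every rule has $L=\operatorname{Lip}(\omega)\ge1$. Comparing $x$ with its nearest design point gives
$$\sum_a\omega_a(x)\,d_{\mathcal X}(x,a)\le(L+1)\rho(x).\tag{2}$$

For a convex body in $\mathbb R^d$, our results are as follows.

| Budget | Designs | Order of $\Lambda_s$ | Gap between bounds |
|---|---|---|---|
| $2\le s\le d$ | worst case | $n^{1/(s-1)}$ | $O(s\ln s)$ |
| $d+1\le s<d^C$ | dense, bounded $\gamma$ | $\sqrt d$ | $O(\sqrt{\ln d})$ |
| $s\ge d^C$ | dense, bounded $\gamma$ | $\max\{\sqrt{d/\ln s},d^{1/4}\}$ | $O(\sqrt{\min\{\ln\ln s,\ln d\}})$ |

## III. Sparse Interpolation with Wasserstein Metric

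We first turn a family of bump functions into a rule. Raising the bumps to a logarithmic power is a device from [3], also used in [9].

**Lemma 1 (From Bumps to Weights).** Let $A$ lie in a convex subset $\mathcal Y$ of a normed space, and let $s\ge2$. Let $u_\alpha\ge0$ be 1-Lipschitz functions on $\mathcal Y$, locally finite off $A$, with labels $a_\alpha\in A$. Suppose that at every $x\notin A$:

1. at most $s$ of the values $u_\alpha(x)$ are positive;
2. $\max_\alpha u_\alpha(x)\ge\varepsilon\rho(x)$;
3. $\|x-a_\alpha\|\le D\rho(x)$ whenever $u_\alpha(x)>0$.

Then $\mathcal Y$ has an $s$-sparse rule with constant at most $2e(1+\ln s)D/\varepsilon$.

*Proof.* Let $p=1+\ln s$ and $\lambda_\alpha=u_\alpha^p/\sum_\beta u_\beta^p$. Set $\omega(x)=\sum_\alpha\lambda_\alpha(x)\delta_{a_\alpha}$ off $A$, and $\omega(a)=\delta_a$ on $A$. Along a unit-speed segment, Hölder's inequality gives almost everywhere
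$$\sum_\alpha|\lambda_\alpha'|\le2p\,\frac{\sum u_\alpha^{p-1}}{\sum u_\alpha^p}\le\frac{2p\,s^{1/p}}{\max u_\alpha}\le\frac{2ep}{\varepsilon\rho}.$$
Let $f$ be 1-Lipschitz and $g(x)=\int f\,d\omega(x)$. Then $g'=\sum\lambda_\alpha'(f(a_\alpha)-f(x))$, and $\lambda_\alpha'=0$ wherever $u_\alpha=0$. Hence $|g'|\le2epD/\varepsilon$. Since $|g-f|\le D\rho$, the function $g$ is also continuous at the finitely many points of $A$. Duality completes the proof. ∎

To build the bumps, we group the design at each scale. Below, $B(z,R)$ is a closed ball in $A$.

**Definition 2 (Labellings and Depth).** Fix $\tau>0$. A *labelling of radius $R$* is a map $\ell:A\to A$ with $d_{\mathcal X}(a,\ell(a))\le R$ for all $a$. It *cuts* $a$ if it is not constant on $B(a,\tau)$. Given labellings $\ell_1,\dots,\ell_m$, let $V_i$ be the set of points cut by each of $\ell_1,\dots,\ell_i$, with $V_0=A$. The *depth* of $a$ is the largest $i$ with $a\in V_i$.

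The next lemma is a weighted discrete form of Papasoglu's minimal separator argument [12]; see also [13].

**Lemma 2 (Light Cuts).** Let $w:A\to[0,\infty)$, and write $w^*(R)=\max_{z\in A}w(B(z,R))$. For $R\ge0$ and integers $m,K\ge1$, there are labellings $\ell_1,\dots,\ell_m$ of radius $R+2mK\tau$ such that
$$w(V_i\cap B(z,R))\le K^{-i}\,w^*(R+2mK\tau)\qquad(z\in A,\ 0\le i\le m).$$

*Proof.* First let $m=1$. Among labellings of radius $R+2K\tau$, choose one that minimizes the total weight of cut points. Fix $z$. One of the $K$ shells
$$\{a:\ R+2(t-1)\tau<d_{\mathcal X}(z,a)\le R+2t\tau\},\qquad1\le t\le K,$$
has weight at most $w^*(R+2K\tau)/K$. For this $t$, give the label $z$ to all of $B(z,R+(2t-1)\tau)$. The new labelling is admissible. It cuts no point enclosed by the shell, and points beyond the shell keep their status. By minimality, $w(V_1\cap B(z,R))$ is at most the weight of the shell.

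For general $m$, obtain $\ell_i$ by applying this case to $w\mathbf 1_{V_{i-1}}$, with $R+2(m-i)K\tau$ in place of $R$. ∎

A point of depth $k$ will use at most $k+1$ weights at its scale, and two scales can be active at once. We therefore weight points at odd scales exponentially in the depth they already have at the neighboring even scales.

**Lemma 3 (Shared Budget).** Let $s\ge2$, $m=s-1$, $K=\lfloor(2sn)^{1/m}\rfloor+1$ and $\tau_j=6\cdot2^j$. For each $j\in\mathbb Z$ there are labellings $\ell_{j,1},\dots,\ell_{j,m}$ of radius $6mK\tau_j$ whose depths $k_j$, taken with $\tau=\tau_j$, satisfy
$$k_j(a)+k_{j+1}(a)\le s-2\qquad(a\in A,\ j\in\mathbb Z).\tag{3}$$

*Proof.* For even $j$, apply Lemma 2 with $w=1$ and $R=4mK\tau_j$. For every $z$,
$$\sum_{a\in B(z,R)}K^{k_j(a)}\le\sum_{i=0}^mK^i\,|V_i\cap B(z,R)|\le sn .$$
For odd $j$, apply Lemma 2 with $R=0$ and $w=K^{k_{j-1}}+K^{k_{j+1}}$. Since $2mK\tau_j\le4mK\tau_{j\pm1}$, the preceding bound gives $w^*(2mK\tau_j)\le2sn$. Taking $z=a$ and $i=k_j(a)$ yields
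$$K^{k_j(a)+k_{j\pm1}(a)}\le2sn<K^{s-1},$$
which is (3). ∎

## IV. Theoretical Guarantees

### A. Optimal Dependence on the Number of Decisions

**Theorem 1 (Small Budgets).** For every metric space, every $n$-point design and every $s\ge2$,
$$\Lambda_s\le C\,s\ln s\;n^{1/(s-1)} .$$
If $\mathcal X\subset\mathbb R^d$ has nonempty interior and $s\le d$, then some $n$-point design has
$$\Lambda_s\ge\tfrac1{24}\,n^{1/(s-1)} .$$

*Proof.* **Upper bound.** Embed $\mathcal X$ isometrically in a normed space, and take the labellings of Lemma 3. Define
$$g_{j,i,z}(x)=\min\big\{2^{j+1},\ \operatorname{dist}(x,A\setminus\ell_{j,i}^{-1}(z))-\rho(x)\big\},\qquad g_{j,i}=\max_{z\in A}g_{j,i,z},$$
where the distance to the empty set is infinite. These functions are nonnegative and 2-Lipschitz. Attach the label $z$ to the 1-Lipschitz function
$$u_{j,i,z}=\tfrac12\Big(\min\Big\{\rho-2^{j-1},\ \ 2^{j+1}-\rho,\ \ g_{j,i,z},\ \ 2^{j+1}-\max_{i'<i}g_{j,i'}\Big\}\Big)_+ ,$$
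where an empty maximum is zero. This family is locally finite off $A$. We check the conditions of Lemma 1 at a point $x\notin A$ with nearest design point $a$.

A positive value requires $2^{j-1}<\rho(x)<2^{j+1}$, which leaves at most two consecutive scales. It also requires $z=\ell_{j,i}(a)$. At such a scale, let $i_0=k_j(a)+1$, so that $i_0\le m$ by (3). The labelling $\ell_{j,i_0}$ does not cut $a$, and therefore
$$g_{j,i_0}(x)\ge\min\{2^{j+1},\tau_j-2\rho(x)\}=2^{j+1}.$$
Thus $u_{j,i,z}(x)=0$ for $i>i_0$. By (3), at most $s$ bumps are positive at $x$.

Next choose $j$ with $\frac34 2^j\le\rho(x)<\frac32 2^j$. Let $i$ be the first index with $g_{j,i}(x)\ge2^j$, and let $z=\ell_{j,i}(a)$. All four entries of the minimum are at least $\rho(x)/3$, so condition 2 holds with $\varepsilon=1/6$.

Finally, every active label is within $\rho(x)+6mK\tau_j\le73mK\rho(x)$ of $x$. Since $(2s)^{1/(s-1)}\le4$, we have $K\le8n^{1/(s-1)}$. Lemma 1 gives the upper bound.

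**Lower bound.** Suppose that $\mathcal X$ contains an $s$-dimensional ball of radius $R$, and that $\rho\le\varepsilon$ on its boundary sphere. We claim that
$$\Lambda_s\ge R/\varepsilon-1.\tag{4}$$
Center the ball at $0$ and let $E$ be its span. For an $s$-sparse rule with constant $L$, let $b(x)$ be the orthogonal projection of $\sum_a\omega_a(x)a$ onto $E$. By (2), $|b(x)-x|\le\eta:=(L+1)\varepsilon$ on the sphere.

Suppose that $\eta<R$. For $y\in E$ with $|y|<R-\eta$, the continuous field $b-y$ points outward on the sphere. By Brouwer's theorem it vanishes in the ball. So the image of $b$ has interior in $E$. But this image lies in finitely many convex hulls of at most $s$ points, each of dimension below $s$. This contradiction proves (4).

Now rescale so that $R=1$, and put $\varepsilon=12n^{-1/(s-1)}$. We may assume $\varepsilon\le1$, since $\Lambda_s\ge1$. By volume comparison in a spherical shell, a maximal $\varepsilon$-separated subset of the sphere has at most
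$$2s(1+2/\varepsilon)^{s-1}\le(12/\varepsilon)^{s-1}=n$$
points. Complete it to an $n$-point design. Then $2\Lambda_s\ge\Lambda_s+1\ge1/\varepsilon$. ∎

In particular, $\lceil\ln n\rceil+1$ weights give the constant $O(\ln n\ln\ln n)$ in every metric space.

### B. The Dimension Threshold

Classical dimension theory explains why the threshold is $d+1$. We obtain a polynomial constant by combining Whitney cubes with Chan's shifted grids [14].

**Theorem 2 (Threshold).** Let $\mathcal X\subset\mathbb R^d$ contain a ball of radius $R$. Every design satisfies
$$\Lambda_d\ge R/r_{\mathcal D}-1,\qquad\Lambda_{d+1}\le C\,d^{3/2}\ln(d+1).$$

*Proof.* The first bound is (4). For the second, replace $\mathcal X$ by its convex hull and rescale to diameter one. Let $b\in\{d+1,d+2\}$ be odd. For $0\le i\le d$, grid $i$ consists of the half-open dyadic cubes of side at most one, shifted by $(i/b,\dots,i/b)$. At side $h=2^{-j}$, parallel walls of different grids are at least $h/b$ apart, because $b$ does not divide $2^j(i-i')$.

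In each grid, take the maximal cubes $I$ with $\operatorname{diam}I\le\operatorname{dist}(I,A)$. Give each the bump $\operatorname{dist}(x,\mathbb R^d\setminus I)$, labelled by a design point nearest to $I$. At any $x\notin A$, at most one bump per grid is positive, and its label is within $2\rho(x)$ of $x$.

Choose a dyadic $h$ with $\rho(x)/4<h\sqrt d\le\rho(x)/2$. In every grid, the cube of side $h$ containing $x$ lies in a chosen cube. This also shows local finiteness. Each coordinate of $x$ is closer than $h/(2b)$ to a wall of at most one grid. Hence in one of the $d+1$ grids, the bump at $x$ is at least $h/(2b)\ge\rho(x)/(8b\sqrt d)$. Apply Lemma 1. ∎

### C. Optimal Dependence on the Dimension

**Theorem 3 (Large Budgets).** Let $\mathcal X\subset\mathbb R^d$ be convex, with $d\ge2$.

(a) If $\mathcal X$ contains a ball of radius $4\sqrt d\,r_{\mathcal D}$, then for all $s\ge2$,
$$\Lambda_s\ge\max\Big\{\frac16\sqrt{\frac d{\ln s}},\ \frac{d^{1/4}}{10\sqrt\gamma}\Big\}.$$

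(b) Every design has $\Lambda_{d+1}\le C\gamma\sqrt d$. For $s\ge d^C$, it also has
$$\Lambda_s\le C\sqrt{\frac{d\ln\ln s}{\ln s}}+C\gamma\,d^{1/4}.$$

The ball condition in (a) is what we mean by a *dense* design. The second term in (a) is the obstruction of [5], which we derive in our setting for completeness. Differentiating a barycenter map is a standard source of extension lower bounds; see [15]. Part (b) is proved in the Appendix.

*Proof of (a).* Take an $s$-sparse rule with constant $L$. We may assume $L\le\sqrt d$. The weights are Lipschitz, so they are differentiable almost everywhere. At an interior point $x$ of differentiability, $\nabla\omega_a(x)=0$ for every $a$ outside the support $A_x$ of $\omega(x)$, since $\omega_a\ge0$. By duality and McShane's theorem,
$$\Big|\sum_a\langle\nabla\omega_a(x),\theta\rangle f(a)\Big|\le L\,|\theta|\operatorname{Lip}(f|_{A_x})\tag{5}$$
for all $\theta\in\mathbb R^d$ and $f:A\to\mathbb R$.

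By the divergence theorem, a Lipschitz field bounded by $2Lr_{\mathcal D}$ has mean divergence at most $d/2$ on the given ball. By (2), this applies to $x-\sum_a\omega_a(x)a$. Hence $\sum_a\langle\nabla\omega_a(x),a\rangle\ge d/2$ at some point of differentiability. For a standard Gaussian vector $G$, (5) gives
$$\frac d2\le\mathbb E\sum_a\langle\nabla\omega_a(x),G\rangle\langle a,G\rangle\le L\,\mathbb E\Big[|G|\max_{a\ne a'\in A_x}\frac{|\langle G,a-a'\rangle|}{|a-a'|}\Big].$$
The maximum involves at most $s^2/2$ standard normal variables $g$. Since $\mathbb Ee^{g^2/4}=\sqrt2$, Jensen's inequality bounds its second moment by $8\ln s$. Cauchy–Schwarz gives $d/2\le L\sqrt{8d\ln s}$, which proves the first bound.

For the second bound, apply (5) to functions with values $\pm q/2$ and average over $\theta=G$. This gives $\sum_a|\nabla\omega_a|\le3L\sqrt d/q$. Put $D=8Lr_{\mathcal D}$ and $v(y)=y\min\{1,D/|y|\}$. The divergence of $v$ is nonnegative and equals $d$ for $|y|<D$. By (2), the field $\sum_a\omega_a(x)v(x-a)$ is bounded by $2Lr_{\mathcal D}$, and points with $|x-a|<D$ carry weight at least $3/4$. Its divergence is therefore at least $3d/4-3DL\sqrt d/q$. Comparison with $d/2$ gives $96\gamma L^2\ge\sqrt d$. ∎

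For dense designs with bounded $\gamma$, reaching the unrestricted order $d^{1/4}$ thus requires $e^{\Omega(\sqrt d)}$ weights, and $e^{O(\sqrt d\ln d)}$ weights suffice.

### D. Coverage and Tractability of DD-DRO

Let the cost $h(x,\xi)$ be $c_x$-Lipschitz in $x$ and $c_p$-Lipschitz in $\xi$, and let $Q$ be $c_2$-Lipschitz. Write
$$J(x)=\sup\{\mathbb E_Ph(x,\xi):\ d_W(P,\hat P(x))\le r\},\qquad r>0 .$$

**Corollary 1 (Sparse DD-DRO).** An $s$-sparse rule with constant $L$ has the following properties.

- Evaluating $J(x)$ involves the samples of at most $s$ past decisions.
- If $d_W(\mu_a,Q(a))\le\varepsilon$ for all $a$, then the radius $r=\varepsilon+c_2(L+1)r_{\mathcal D}$ covers $Q(x)$ at every $x$.
- $J$ is $(c_x+c_p\hat cL)$-Lipschitz, so it attains its minimum.

*Proof.* The first claim is immediate. The second follows from convexity of $d_W$ and (2). For the third, let $P$ be feasible at $x$ and put $\delta=d_W(\hat P(x),\hat P(y))$. The mixture $(rP+\delta\hat P(y))/(r+\delta)$ is feasible at $y$ and lies within $\delta$ of $P$. Now use (1). ∎

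## V. Case Study: Dynamic Pricing

Consider the $T$-period pricing problem of [1], with prices $x\in[0,x_U]^T$ and Euclidean distances. Let demand be exactly $\xi=x_U\mathbf 1-x$. The true model has Lipschitz constant one, and there is no sampling error. Since $x\mapsto\xi$ is an isometry, the nominal model has Lipschitz constant exactly $\operatorname{Lip}(\omega)$.

If the firm mixes at most $T$ past price vectors, Theorem 2 makes this constant at least $x_U/(2r_{\mathcal D})-1$. The nominal model must therefore become arbitrarily steep as the price history fills the box. For the horizon $T=3$ used in [1], the best constant over worst-case histories has order $n$ with two components and order $\sqrt n$ with three. With four components it is bounded.

For long horizons and dense, evenly spread histories, $T+1$ components give $O(\sqrt T)$. No polynomial budget improves on this by more than a factor $O(\sqrt{\ln T})$.

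## VI. Conclusion

A budget of $s\le d$ mixture components costs a factor of order $n^{1/(s-1)}$ in regularity, for fixed $s$ and in the worst case. A budget of $d+1$ removes the dependence on the amount of data. On dense, evenly spread designs, further components help essentially only through $\ln s$.

The factor $s\ln s$ in Theorem 1 and the logarithmic gaps in Theorem 3 remain open, as does the sharp dependence on $d$ for irregular designs. Our rule for $s\ge d^C$ comes from an existence proof, and we do not claim that it can be computed efficiently.

## Appendix: Proof of Theorem 3(b)

Write $r=r_{\mathcal D}$. Let $\Pi$ be the metric projection onto $\mathcal X$, which is 1-Lipschitz. Let $\operatorname{nn}(y)$ be a design point nearest to $\Pi y$, with ties broken in a fixed order. Then $|\operatorname{nn}(y)-\Pi y|\le r$.

It suffices to interpolate approximately. Suppose that $F$ is an $L_0$-Lipschitz map from $\mathcal X$ to probability measures on $A$, with $\int|a-x|\,dF(x)\le\Delta$ for all $x$. Set
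$$\omega(x)=(1-\beta(x))F(x)+\beta(x)\delta_{\operatorname{nn}(x)},\qquad\beta=(1-4\rho/q)_+ .$$
This is a rule. It adds at most one atom, and only within distance $q/4$ of $A$. There $\operatorname{nn}$ is locally constant and $d_W(F(x),\delta_{\operatorname{nn}(x)})\le\Delta+q/4$. The product rule along segments gives
$$\operatorname{Lip}(\omega)\le L_0+1+4\Delta/q.\tag{6}$$

### A. The Budget $d+1$

We use Kuhn's triangulation. For $x\in\mathbb R^d$ and $U$ uniform on $[0,1)$, let $F_0(x)$ be the law of $\operatorname{nn}(r\lfloor x/r+U\mathbf 1\rfloor)$. It has at most $d+1$ atoms, and at most $d$ if $x_1\in r\mathbb Z$. Changing one coordinate by $\delta\le r$ changes the output with probability at most $\delta/r$, and by at most $3r$. Thus $F_0$ is $3\sqrt d$-Lipschitz.

For $a\in A$, obtain $a'$ by rounding its first coordinate to $r\mathbb Z$. Define
$$\sigma(x)=x+\sum_a\min\{1,(2-4|x-a|/q)_+\}\,(a'-x).$$
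This map is $(3+4\gamma)$-Lipschitz, moves points by at most $2r$, and equals $a'$ within distance $q/4$ of $a$. Apply (6) to $F=F_0\circ\sigma$ with $\Delta=(\sqrt d+3)r$. The resulting rule is $(d+1)$-sparse and has constant at most $C\gamma\sqrt d$.

### B. Larger Budgets

We average about $m$ random centers near $x$, and smooth only their coefficients before rounding. Averaging reduces the Lipschitz constant by a factor $\sqrt m$, while smoothing in $O(m)$ variables creates only $(m+1)^{O(m)}$ atoms. Random balls are used similarly in [16] and [4], and smoothing a rounding error goes back to [6], [7].

Fix an integer $1\le m\le\sqrt d$ and rescale so that $r=1/m$. Let $H$ be the distribution function of the density $2\sin^2(\pi v)$ on $[0,1]$, and put $\bar H(v)=\int_0^vH$. If $U$ has this law, then $H''(U)/H'(U)$ has mean zero and variance $4\pi^2$.

For a locally finite set $Z\subset\mathbb R^d$, define
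$$\phi_z(x)=H(d-d|x-z|),\qquad\kappa(x)=\sum_{z\in Z}H(1+d-d|x-z|),\qquad\chi=H\Big(2-\frac{\kappa}{200m}\Big).$$
For a finitely supported vector $t\ge0$ indexed by $Z$, write
$$S(t)=\sum t_z,\qquad Y(t)=\frac{\sum t_zz}{S(t)},\qquad\hat t_z=\frac{\lceil mt_z\rceil}m .$$
Take independent $U_z$ with distribution function $H$, put $t_z(x)=(\phi_z(x)-U_z)_+$, and define
$$\nu_Z(x)=\chi(x)\,\mathbb E\big[S(t(x))\,\delta_{\operatorname{nn}(Y(\hat t(x)))}\big].$$
Expressions multiplied by $S(t)$ are taken to be zero at $t=0$. A dot denotes the derivative in $x$ along a unit vector $\theta$. We need three statistics:
$$M_Z=\chi\sum\bar H(\phi_z),\qquad B_Z=\Big|\sum\bar H(\phi_z)(z-x)\Big|,$$
$$D_Z=|\dot\kappa|+\Big|\sum\dot\phi_zH(\phi_z)\,(z-x,1)\Big|+\Big(\sum\dot\phi_z^2\Big)^{1/2},$$
where $(z-x,1)\in\mathbb R^{d+1}$. The *slope* of a function $g$ at $x$ is $\limsup_{h\to0}|g(x+h\theta)-g(x)|/|h|$.

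**Lemma 4 (One Configuration).** Let $x\in\mathcal X$. The measure $\nu_Z(x)$ has mass $M_Z(x)$ and at most $(m+1)^{400m}$ atoms, and
$$\int|a-x|\,d\nu_Z(x)\le B_Z(x)+C\sqrt m .$$
If $f$ is 1-Lipschitz and $f(x)=0$, then both $M_Z$ and $y\mapsto\int f\,d\nu_Z(y)$ have slope at most $CD_Z(x,\theta)$ at $x$.

*Proof.* If $\kappa(x)\ge400m$, then $\chi$ and $\dot\chi$ vanish at $x$, and the claims follow. Otherwise $Z_x=\{z\in Z:|z-x|\le1\}$ has fewer than $400m$ points. Only these have $\phi_z\ne0$ near $x$, which gives the atom count. The mass formula follows from $\mathbb Et_z=\bar H(\phi_z)$.

For $t\in[0,1]^{Z_x}$ we have $S(t)(Y(t)-Y(\hat t))=\sum(t_z-\hat t_z)(z-Y(\hat t))$. Hence
$$S(t)\,\big|\operatorname{nn}(Y(\hat t))-\Pi Y(t)\big|\le S(t)r+2|Z_x|/m\le1200.\tag{7}$$
Let $V(t)=\sum t_z(z-x)$, with $x$ held fixed. Then $S|\Pi Y-x|\le|V|\le S$. Independence gives $\mathbb E|V(t(x))|\le B_Z(x)+20\sqrt m$. With (7), this proves the displacement bound.

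For the slopes, write $S(t)f(\operatorname{nn}(Y(\hat t)))=\Psi(t)+\mathcal E(t)$, where $\Psi=Sf(\Pi(x+V/S))$. By (7), $|\mathcal E|\le1200$. Since $f(x)=0$ and $|V|\le S$,
$$|\Psi(t)-\Psi(t')|\le|V(t)-V(t')|+2|S(t)-S(t')|.$$
Almost surely $\dot t_z=\dot\phi_z\mathbf 1[U_z<\phi_z]$. So the slope of $\mathbb E\Psi(t(\cdot))$ is at most $\sqrt5\,\mathbb E|\sum\dot t_z(z-x,1)|$. Separating the mean and variance of this independent sum bounds it by $CD_Z$.

For the error term,
$$\mathbb E\,\mathcal E(t(y))=\int_{[-1,1]^{Z_x}}\mathcal E(v_+)\prod_zH'(\phi_z(y)-v_z)\,dv .$$
Its derivative at $x$ is $\mathbb E[\mathcal E\sum\dot\phi_zH''(U_z)/H'(U_z)]$, which has absolute value at most $C(\sum\dot\phi_z^2)^{1/2}$.

Finally, $|\dot\chi|\le|\dot\kappa|/(100m)$, while $|\Psi+\mathcal E|\le Cm$ and $\sum\bar H(\phi_z)\le Cm$. The product rule gives both slope bounds. ∎

**Lemma 5 (Few Configurations Suffice).** There is a list of at most $d^C$ sets $Z$ whose averages satisfy, for all $x$ and $\theta$,
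$$\operatorname{avg}M_Z\ge m/25,\qquad\operatorname{avg}B_Z\le C\sqrt m,\qquad\operatorname{avg}D_Z\le C\sqrt{dm}.$$

*Proof.* Take a Poisson process on $\mathbb R^d/5\mathbb Z^d$ with $m$ expected points per unit ball, and lift it periodically. On every ball of radius two, the lift is a Poisson process.

*Means.* We have $|\dot\phi_z|\le2d|\langle\theta,z-x\rangle|/|z-x|$, so $\mathbb E\sum\dot\phi_z^2\le4dm$. Similarly, $\dot\kappa$ has mean zero and variance at most $4edm$. The vector in $D_Z$ has total variance at most $8dm$. By integration by parts, its mean is $(\theta,0)\,\mathbb E\sum\bar H(\phi_z)$, which has norm at most $m$. Hence $\mathbb ED_Z\le C\sqrt{dm}$. The vector in $B_Z$ has mean zero, so $\mathbb EB_Z\le\sqrt m$.

Since $\bar H(1)=1/2$, we have $\mathbb E\sum\bar H(\phi_z)\ge\frac12(1-1/d)^dm\ge m/8$. The cutoff $\chi$ removes at most
$$\mathbb E\big[\kappa\mathbf 1[\kappa>200m]\big]\le\frac{\mathbb E\kappa^2}{200m}\le\frac{11m}{200}.$$
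Thus $\mathbb EM_Z\ge m/16$. Also $M_Z\le400m$ always.

*Uniformity.* Call $Z$ *tame* if every ball of radius $1+1/d$ contains at most $C_1d^2$ points. The torus has a $1/d$-net of size $e^{O(d\ln d)}$. A ball of radius $1+2/d$ about a net point has a Poisson count of mean at most $e^2m$. For a large absolute $C_1$, the Chernoff and union bounds show that $Z$ is tame with probability at least $1-10^{-5}$. Conditioning on tameness at most doubles the means of $B_Z$ and $D_Z$, and leaves the mean of $M_Z$ at least $m/20$.

For tame $Z$, the three statistics are periodic in $x$, bounded by $d^C$, and $d^C$-Lipschitz in $(x,\theta)$. Indeed, each sum has at most $C_1d^2$ nonzero terms at any point, and the bumps have first and second derivatives of size $O(d^2)$. Take a $d^{-C}/1000$-net of the pairs $(x,\theta)$, of size $e^{O(d\ln d)}$. By Hoeffding's inequality and a union bound, with positive probability the averages over $d^{O(1)}$ independent tame samples are within $1/200$ of their means on this net. They are then within $1/100$ everywhere. ∎

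To finish, define
$$F(x)=\frac{\operatorname{avg}\nu_Z(x)}{\operatorname{avg}M_Z(x)} .$$
By Lemmas 4 and 5, $\int|a-x|\,dF(x)\le C/\sqrt m$. Fix $x\in\mathcal X$ and a 1-Lipschitz $f$. Subtracting a constant does not change the slope of $\int f\,dF$, so assume $f(x)=0$. Then $|\int f\,dF(x)|\le C$, and the quotient rule bounds the slope by $C\sqrt{dm}/m$. This holds at every point and in every direction, so $F$ is $C\sqrt{d/m}$-Lipschitz on $\mathcal X$.

Since $q=1/(\gamma m)$, (6) gives a rule with
$$\operatorname{Lip}(\omega)\le C\big(\sqrt{d/m}+\gamma\sqrt m\big)$$
and at most $1+d^{C_0}(m+1)^{400m}$ atoms, for an absolute constant $C_0$.

Let $s\ge d^C$, with $C$ large enough that $\sqrt s\ge\max\{2d^{C_0},2^{400}\}$. Choose the largest integer $m\le\sqrt d$ with $(m+1)^{400m}\le\sqrt s$. The rule is then $s$-sparse, and $m\ge c\min\{\sqrt d,\ \ln s/\ln\ln s\}$. Substituting this $m$ proves Theorem 3(b). ∎
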